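# Accelerating Exact Diffusion with Stepsize Decay: Sharp Transient Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize the average of smooth, strongly convex costs by exact diffusion over a network with spectral gap $\delta$. Huang and Pu showed that its diminishing-stepsize version, EDAS, has transient time $\mathcal O(n/\delta)$. We ask how far the stepsize schedule can reduce this time. The answer depends on whether the dual variable is rescaled when the stepsize changes. With rescaling, decaying the stepsize to zero accelerates consensus, and the last iterate has transient time $\mathcal O(\delta^{-1/2}\log(n/\delta)+K_\nu)$. Here $K_\nu$ is an explicit function of the mixing matrix and the Hölder exponent $\nu$ of the Hessians. For Lipschitz Hessians on a ring this is $\mathcal O(n\log n)$, compared with $\mathcal O(n^3)$ for EDAS and $\mathcal O(n^{3/2})$ for the best known single-loop accelerated method. For $\nu>0$, the bound is optimal over nonincreasing schedules, up to the logarithm, on every lazy walk-regular network. Without rescaling, every schedule needs $\Omega(1/\delta)$ iterations on rings and tori, even for quadratics.

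## 1. Introduction

A group of $n\ge2$ agents, linked by a communication network with mixing matrix $W$, seeks the solution $x^*$ of

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1.1}$$

At iteration $k$, agent $i$ holds an iterate $x_{i,k}$ and draws one stochastic gradient $g_{i,k}$ of $f_i$ at that point.

**Assumption 1.1.** Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$. Given $\mathcal F_k$, the errors $s_{i,k}:=g_{i,k}-\nabla f_i(x_{i,k})$ are independent across $i$ and have mean zero. For some $\sigma>0$,
$$\mathbb E[\langle v,s_{i,k}\rangle^4\mid\mathcal F_k]\le(\sigma^2/p)^2\|v\|^4,\qquad\forall v\in\mathbb R^p .$$

Each error thus has variance at most $\sigma^2$. For $\mu$-strongly convex costs, centralized stochastic gradient descent (SGD) with $n$ samples per step has error $\mathcal O(\sigma^2/(n\mu^2K))$ after $K$ steps. The *transient time* $K_{\rm tr}$ of a distributed method is the horizon beyond which
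$$\mathcal E_K:=\frac1n\sum_{i=1}^n\mathbb E\|x_{i,K}-x^*\|^2$$
has this order. As in [6], the stepsizes may depend on $K$.

Exact diffusion [2], also known as NIDS [3] or $D^2$ [4], was designed for a constant stepsize. Huang and Pu [1] extended it to diminishing stepsizes under the name EDAS. They observed that the optimal dual variable is proportional to the stepsize, and bounded its drift as a perturbation. One can instead rescale the dual variable along with the stepsize. We call this variant R-EDAS.

The two methods have the same cost per iteration and coincide when the stepsize is constant. We ask, for each of them, *what is the shortest transient time that a stepsize schedule can produce?*

### 1.1. Related Work

Distributed SGD (DSGD) has transient time $\mathcal O(n/\delta^2)$, which is sharp [5]. For exact diffusion, the papers [1, 6] obtained $\mathcal O(n/\delta)$, the latter up to logarithms. Sharpness was supported numerically in [1].

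Among methods with one gossip round and one sample per iteration on a prescribed network, the best bound we know is $\mathcal O(\sqrt{n/\delta})$. It is due to DSMT [7], which combines momentum tracking with Chebyshev acceleration, sends two vectors per iteration, and needs to know $\delta$. Inner gossip loops with growing batches give $\tilde{\mathcal O}(\delta^{-1/2})$ [6, 8]. These results need no regularity of the Hessians, and [7] requires only the Polyak–Łojasiewicz condition. Table 1 compares the single-loop methods.

| Method | General network | Ring | 2D torus |
|---|---|---|---|
| DSGD [5] | $n/\delta^2$ | $n^5$ | $n^3$ |
| EDAS [1] | $n/\delta$ | $n^3$ | $n^2$ |
| DSMT [7] | $\sqrt{n/\delta}$ | $n^{3/2}$ | $n$ |
| R-EDAS, Lipschitz gradients | $\sum_{j\ge2}(1-\lambda_j)^{-1}$ | $n^2$ | $n\log n$ |
| R-EDAS, Lipschitz Hessians | $\delta^{-1/2}\log\frac n\delta+K_1$ | $n\log n$ | $\sqrt n\log n$ |

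*Table 1. Upper bounds on transient times. The last two rows are from this paper. The $\lambda_j$ are the eigenvalues of $W$, and $K_1$, defined in (1.2), is at most $\min\{n,(2n/\delta^2)^{1/3}\}$.*

For DSGD, bounds involving the whole spectrum appear in [9, 10], and bias expansions in [11]. The paper [12] uses a final stepsize decay, or *cooldown*, to obtain last-iterate rates for a decentralized subgradient method.

The rescaling itself is not new. Lin et al. [13] used it, as $D^2_+$, to keep $D^2$ stable in experiments with learning rate drops, and it is standard in variable-stepsize primal-dual methods [14]. To our knowledge, its effect on the transient time has not been studied.

We borrow several tools. The first two phases of our schedule follow [15]. The Lyapunov cross term is a hypocoercivity device [16], and the comparison with a linearized process goes back to [17]. Second-order recursions that accelerate gossip without knowing $\delta$ appear in [19], and time reversal of momentum methods in [20]. Our nonquadratic lower bound adapts the iterate-bias idea used for local SGD [18].

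### 1.2. Main Contribution

For $K\ge1$ and $\nu\in[0,1]$, define

$$P_i(K):=\big[(I+K(I-W))^{-1}\big]_{ii},\qquad K_\nu:=\min\Big\{K\ge1:\ \sum_{i=1}^nP_i(K)^{1+\nu}\le2K^\nu\Big\}.\tag{1.2}$$

The number $P_i(K)$ is the probability that the random walk $W$ started at $i$ is at $i$ after a geometric time with mean $K$. It is nonincreasing in $K$.

First, we show that R-EDAS with a cooldown has transient time $\mathcal O(\delta^{-1/2}\log(n/\delta)+K_\nu)$ on every network (Theorem 4.2). The schedule uses no information about $W$ other than its size. For quadratics the term $K_\nu$ is absent. For Lipschitz Hessians and Lazy Metropolis weights, the bound is $\mathcal O(n\log n)$ on every connected graph.

Second, we show that the rescaling is necessary. On tori, EDAS needs $\Omega(1/\delta)$ iterations under every schedule in $[0,2/L]$, monotone or not (Theorem 5.1).

Finally, we prove that neither $\delta^{-1/2}$ nor $K_\nu$ can be removed by any nonincreasing schedule (Theorem 5.2 and Corollary 5.4). The same argument proves that the bound of [1] is sharp as a function of $n$ and $\delta$.

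Compared with [1], our upper bounds assume more: each $f_i$ is strongly convex, the noise satisfies a fourth-moment bound, and the horizon is known.

### 1.3. Notation

The matrices $\mathbf x_k,\mathbf g_k,\mathbf s_k,\nabla F(\mathbf x_k)\in\mathbb R^{n\times p}$ have rows $x_{i,k}$, $g_{i,k}$, $s_{i,k}$, $\nabla f_i(x_{i,k})$. The initial point $\mathbf x_0$ is deterministic, $\mathbf x^*:=\mathbf 1(x^*)^\top$, and $\bar x_k$ is the average iterate. We write $\|\cdot\|$ for the Frobenius norm of such matrices and of pairs of them, and for the induced norm of operators. The letters $C,c$ denote positive universal constants.

**Assumption 1.2.** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa:=L/\mu$. There are $\nu\in[0,1]$, $M\ge0$ and symmetric matrices $\mu I\preceq H_i\preceq LI$ such that
$$\|\nabla f_i(x)-\nabla f_i(x^*)-H_i(x-x^*)\|\le M\|x-x^*\|^{1+\nu},\qquad\forall x.$$

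For $\nu=0$ the last condition is automatic, with $H_i=\mu I$ and $M=L$. It holds with $\nu=1$ for Lipschitz Hessians, as in regularized logistic regression, and with $M=0$ for quadratics.

**Assumption 1.3.** The matrix $W$ is nonnegative, symmetric, stochastic and supported on the network. Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$, and $\delta:=1-\lambda_2$.

Let $q_1=\mathbf 1/\sqrt n,q_2,\dots,q_n$ be orthonormal eigenvectors of $W$. We call the component along $q_j$ a *mode*.

Section 2 presents the methods and the error dynamics. Section 3 analyzes the linearized dynamics, and Section 4 derives the transient time. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Algorithm

Both methods start with $\mathbf x_1=W(\mathbf x_0-\alpha_0\mathbf g_0)$ and continue with

$$\mathbf x_{k+1}=W\big[\mathbf x_k-\alpha_k\mathbf g_k+\rho_k(\mathbf x_k-\mathbf x_{k-1}+\alpha_{k-1}\mathbf g_{k-1})\big].\tag{2.1}$$

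EDAS takes $\rho_k=1$, and R-EDAS takes $\rho_k=\alpha_k/\alpha_{k-1}$. We set $\alpha_{-1}:=\alpha_0$, so that $\rho_0=1$.

Let $K=3T$; other horizons are handled by stopping at most two steps early. Given an offset $m$ and an order $r\ge1$, we run R-EDAS with

$$\alpha_k=\frac{24\eta_k}{\mu}\min\Big\{1,\Big(\frac{K-k}{T}\Big)^r\Big\},\qquad\eta_k:=\frac1{m+\min\{(k-T)_+,T\}}.\tag{2.2}$$

The stepsize is constant on the first third of the run, decays harmonically on the second, and cools down to zero on the last. In Sections 2.2–4 we require

$$\max\{216\kappa,\ 48\sqrt{\kappa/\delta}\}\le m\le T.\tag{2.3}$$

This implies $\alpha_kL\le1/9$ and $\alpha_k^2\mu L\le\delta/4$.

Let $V:=(I-W)^{1/2}$ and $U:=VW^{1/2}$. With $\mathbf y_0=\mathbf 0$, recursion (2.1) is equivalent to

$$\begin{pmatrix}\mathbf x_{k+1}\\ \mathbf y_{k+1}\end{pmatrix}=R\begin{pmatrix}\mathbf x_k-\alpha_k\mathbf g_k\\ \rho_k\mathbf y_k\end{pmatrix},\qquad R:=\begin{pmatrix}W&-U\\U&W\end{pmatrix}.\tag{2.4}$$

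Indeed, (2.4) gives $U\mathbf y_k=W(\mathbf x_{k-1}-\alpha_{k-1}\mathbf g_{k-1}-\mathbf x_k)$, and substituting this into the first row yields (2.1). On a mode with eigenvalue $\lambda=\cos^2\phi$, where $\phi\in[0,\pi/2]$, the matrix $R$ acts as the damped rotation

$$R_\lambda=\cos\phi\begin{pmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix}.$$

In particular $\|R\|\le1$.

### 2.1. Optimality Condition

Let $\Gamma:=V^-W^{1/2}$, where $V^-$ is the pseudoinverse, so that $\|\Gamma\|\le\delta^{-1/2}$. Define
$$\mathbf y_k^*:=-\alpha_{k-1}\Gamma\nabla F(\mathbf x^*),\qquad z_k=(\tilde{\mathbf x}_k,\tilde{\mathbf y}_k):=(\mathbf x_k-\mathbf x^*,\ \mathbf y_k-\mathbf y_k^*).$$

**Lemma 2.1.** For R-EDAS, $z_k$ lies in $\mathcal Z:=\{(\mathbf x,\mathbf y):\mathbf 1^\top\mathbf y=0\}$, and
$$z_{k+1}=R\big(\tilde{\mathbf x}_k-\alpha_k(\mathbf g_k-\nabla F(\mathbf x^*)),\ \rho_k\tilde{\mathbf y}_k\big).$$

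*Proof.* On $\mathbf 1^\perp$ we have $U\Gamma=W$ and $U+W\Gamma=\Gamma$. Also $\mathbf 1^\top\nabla F(\mathbf x^*)=0$ and $\rho_k\mathbf y_k^*=\mathbf y_{k+1}^*$. Hence
$$R\big(\mathbf x^*-\alpha_k\nabla F(\mathbf x^*),\ \rho_k\mathbf y_k^*\big)=(\mathbf x^*,\mathbf y_{k+1}^*).$$
Subtract this from (2.4). Membership in $\mathcal Z$ follows from $\mathbf 1^\top U=\mathbf 1^\top\Gamma=0$. ∎

### 2.2. Preliminary Analysis

Call a symmetric operator $S$ on $\mathbb R^{n\times p}$ *admissible* if $\mu I\preceq S\preceq LI$. One example is the operator $H$ that applies $H_i$ to row $i$. For any $\mathbf x,\mathbf x'$ there is an admissible $S$ with

$$\nabla F(\mathbf x)-\nabla F(\mathbf x')=S(\mathbf x-\mathbf x').\tag{2.5}$$

This holds because $\nabla F-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz, so its increment is the image of $\mathbf x-\mathbf x'$ under a reflection scaled by at most $\frac{L-\mu}2$.

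For admissible $S_0,S_1,\dots$, define
$$A_k(\mathbf x,\mathbf y):=R\big((I-\alpha_kS_k)\mathbf x,\ \rho_k\mathbf y\big),\qquad\Phi_{k,t}:=A_{k-1}\cdots A_t,\qquad\Pi_{k,t}:=\prod_{j=t}^{k-1}(1-\eta_j).$$
Since $1/\eta_j\le1/\eta_{j-1}+1$, we have $\eta_{j-1}(1-\eta_j)\le\eta_j$. This and a telescoping sum give

$$\eta_t\Pi_{k,t+1}\le2\eta_k\quad(t<k),\qquad\sum_{t<k}\eta_t\Pi_{k,t+1}\le1.\tag{2.6}$$

We also use that $\eta_k\ge1/K$ for all $k$, and $\eta_k\le1/T$ for $k\ge2T$.

## 3. Analysis

We first show that R-EDAS forgets its past at the rate of centralized SGD, and that the cooldown suppresses every mode except the average. We then bound the response of the linearized method to noise.

### 3.1. Supporting Lemmas

**Lemma 3.1.** For all admissible $S_0,S_1,\dots$ and all $0\le t\le k\le K$, we have $\|\Phi_{k,t}\|\le C\,\Pi_{k,t}^4$ on $\mathcal Z$.

*Proof.* See Appendix A.1. ∎

Let $D_k:=\operatorname{diag}(1,\rho_k)$. During the cooldown, $\rho_{K-j}=\beta_j:=(j/(j+1))^r$ for $1\le j<T$. For a mode $\lambda$, define row vectors
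$$u_1:=(1,0)R_\lambda,\qquad u_{j+1}:=u_jD_{K-j}R_\lambda .$$
Apart from curvature, $u_j$ describes how a perturbation made $j$ steps before the end affects $\mathbf x_K$.

**Lemma 3.2.** For $\lambda\in[0,1)$ and $1\le j\le T$,
$$(1-\lambda)^{r/2}\|u_j\|^2\le37\,(2r/j)^r .$$

*Proof.* Dropping the scalar factor $\cos\phi$ from $R_\lambda$ can only increase $\|u_j\|$. After doing so, $\|u_j\|\le1$ still holds, and $u_{j+1}=\mathcal M_{\beta_j}u_j$, where
$$\mathcal M_\beta(a,b):=(a\cos\phi+\beta b\sin\phi,\ -a\sin\phi+\beta b\cos\phi).$$
For $u=(a,b)$, put
$$Q_\beta(u):=\frac{\det[\mathcal M_\beta u,\,u]}{\sin\phi}=a^2+\beta b^2+(1-\beta)ab\cot\phi .$$
Since $\det\mathcal M_\beta=\beta$, we have $Q_\beta(\mathcal M_\beta u)=\beta Q_\beta(u)$.

Let $j_0:=\lfloor2r/\sin\phi\rfloor$. For $j\le j_0$ the claim follows from $\|u_j\|\le1$. For $j\ge j_0$ we have $1-\beta_j\le r/(j+1)\le\frac12\sin\phi$, and hence
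$$\tfrac14\|u\|^2\le Q_{\beta_j}(u)\le\tfrac54\|u\|^2 .$$
The sequence $\beta_j$ is increasing, and
$$Q_{\beta_{j+1}}(u)-Q_{\beta_j}(u)=(\beta_{j+1}-\beta_j)\frac{b\,(b\sin\phi-a\cos\phi)}{\sin\phi}\le\frac{4(\beta_{j+1}-\beta_j)}{\sin\phi}\,Q_{\beta_j}(u).$$
Therefore
$$Q_{\beta_j}(u_j)\le\exp\Big(\frac{4(1-\beta_{j_0})}{\sin\phi}\Big)\,Q_{\beta_{j_0}}(u_{j_0})\prod_{i=j_0}^{j-1}\beta_i\le\frac54e^2\Big(\frac{j_0}j\Big)^r .$$
So $\|u_j\|^2\le5e^2(j_0/j)^r$, and the claim follows because $\sin\phi=\sqrt{1-\lambda}$. ∎

*Remark.* The first entry $a_j$ of $u_j$ satisfies $a_{j+1}=\lambda[a_j+\beta_j(a_j-a_{j-1})]$, with $a_0=1$. This is Nesterov's recursion with momentum $\beta_j\approx1-r/j$, run backward from the horizon. For linear decay ($r=1$), $a_j$ equals $\lambda^{j/2}$ times the $j$-th Legendre polynomial at $\sqrt\lambda$. For EDAS one has $a_j=\lambda^{j/2}\cos j\phi$ instead, which needs about $1/(1-\lambda)$ steps to decay.

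### 3.2. Preliminary Convergence Results

For an input sequence $\mathbf s_0,\dots,\mathbf s_{K-1}$, define the linearized process $\zeta_k=(\boldsymbol\ell_k,\mathbf v_k)$ by

$$\zeta_0=0,\qquad\zeta_{k+1}=R(\boldsymbol\ell_k-\mathbf b_k,\ \rho_k\mathbf v_k),\qquad\mathbf b_k:=\alpha_k(H\boldsymbol\ell_k+\mathbf s_k).\tag{3.1}$$

The operator $H$ need not commute with $W$, so the modes interact. We handle this by first bounding the response to a worst-case deterministic input.

**Lemma 3.3.** If $\sum_t\|\mathbf s_t\|^2\le1$, then for all $k\le K$,
$$\text{(a) }\ \|\zeta_k\|^2\le\frac{C\eta_k}{\mu^2},\qquad\text{(b) }\ \|V\boldsymbol\ell_k\|^2\le\frac{C\kappa^2\eta_k^2}{\mu^2},\qquad\text{(c) }\ \|V^{r/2}\boldsymbol\ell_K\|^2\le\frac{C\kappa^2}{\mu^2T}\Big(\frac{2r}T\Big)^r.$$

*Proof.* (a) With $S_t=H$, we have $\zeta_k=-\sum_{t<k}\alpha_t\Phi_{k,t+1}R(\mathbf s_t,\mathbf 0)$. By Cauchy–Schwarz and Lemma 3.1, $\|\zeta_k\|^2\le C\mu^{-2}\sum_{t<k}\eta_t^2\Pi_{k,t+1}^8$. Now apply (2.6).

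(b) By (a),
$$\|\mathbf b_k\|^2\le C\mu^{-2}\big(\kappa^2\eta_k^3+\eta_k^2\|\mathbf s_k\|^2\big).$$
Fix a mode with $\tau:=1-\lambda>0$, and let $\omega_k$ and $b_k$ be the norms of its components in $\zeta_k$ and $\mathbf b_k$. Then $\omega_{k+1}\le\sqrt\lambda\,\omega_k+b_k$. By convexity, $\omega_{k+1}^2\le\sqrt\lambda\,\omega_k^2+b_k^2/(1-\sqrt\lambda)$. Since $\sqrt\lambda\le1-\tau/2$,
$$\tau\omega_{k+1}^2\le(\tau-\tau^2/2)\,\omega_k^2+2b_k^2\le(1-3\eta_k)\,\tau\omega_k^2+\tfrac92\eta_k^2\omega_k^2+2b_k^2 .$$
Summing over the modes shows that $Y_k:=\|V\boldsymbol\ell_k\|^2+\|V\mathbf v_k\|^2$ satisfies
$$Y_{k+1}\le(1-\eta_k)^3Y_k+C\mu^{-2}\big(\kappa^2\eta_k^3+\eta_k^2\|\mathbf s_k\|^2\big).$$
Unrolling and applying (2.6) gives (b).

(c) Unrolling (3.1) over the cooldown gives, in each mode,
$$\boldsymbol\ell_K=u_TD_{2T}\,\zeta_{2T}-\sum_{j=1}^Tu_j\,(\mathbf b_{K-j},\mathbf 0).$$
By (a) and (2.2),
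$$\|\zeta_{2T}\|\le\frac C{\mu\sqrt T},\qquad\|\mathbf b_{K-j}\|\le\frac C{\mu T}\Big(\frac jT\Big)^r\Big(\frac\kappa{\sqrt T}+\|\mathbf s_{K-j}\|\Big).$$
Apply $V^{r/2}$ and Lemma 3.2 to each term. The claim follows from $(2r/j)^{r/2}(j/T)^r\le(2r/T)^{r/2}$ and $\sum_j\|\mathbf s_{K-j}\|\le\sqrt T$. ∎

From now on, (3.1) is driven by the actual gradient errors of the algorithm. Put
$$\Theta:=\sum_{j=2}^n\Big(\frac{2r}{T\sqrt{1-\lambda_j}}\Big)^r .$$

**Lemma 3.4.** Let $\ell_{i,k}$ be the $i$-th row of $\boldsymbol\ell_k$. Then
$$\mathbb E\|\boldsymbol\ell_K\|^2\le\frac{C\sigma^2}{\mu^2K}(1+\kappa^2\Theta),\qquad\big(\mathbb E\|\ell_{i,k}\|^4\big)^{1/2}\le\frac{C\kappa^2\sigma^2}{\mu^2}\,\eta_k^2\,KP_i(K).$$

*Proof.* Any scalar linear functional of $\boldsymbol\ell_k$ has the form $X=\sum_{t,i}\langle a_{i,t},s_{i,t}\rangle$ with deterministic coefficients. The norm $\|a\|$ is the largest value of the functional over the inputs allowed in Lemma 3.3. The summands, ordered by $t$ and then $i$, are martingale differences $d_l$. Burkholder's inequality [22] states that $\mathbb EX^4\le C\,\mathbb E(\sum_ld_l^2)^2$. With Minkowski's inequality and Assumption 1.1, it gives

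$$\mathbb EX^2\le(\mathbb EX^4)^{1/2}\le C\sigma^2\|a\|^2/p.\tag{3.2}$$

Take $X$ to be one of the $p$ coordinates of $q_j^\top\boldsymbol\ell_K$. For $j=1$, Lemma 3.3(a) gives $\|a\|^2\le C/(\mu^2T)$. For $j\ge2$, part (c) gives $\|a\|^2\le C\kappa^2(\mu^2T)^{-1}(2r/T)^r(1-\lambda_j)^{-r/2}$. Summing (3.2) proves the first bound.

Next take $X$ to be a coordinate of $\ell_{i,k}$. Cauchy–Schwarz for the matrix $I+KV^2$ gives
$$X^2\le P_i(K)\big(\|\boldsymbol\ell_k\|^2+K\|V\boldsymbol\ell_k\|^2\big).$$
By parts (a) and (b) and $K\eta_k\ge1$, we get $\|a\|^2\le C\kappa^2\mu^{-2}\eta_k^2KP_i(K)$. Apply (3.2) and sum over the coordinates by Minkowski's inequality. ∎

## 4. Main Results

**Theorem 4.1.** Let Assumptions 1.1–1.3 hold, and run R-EDAS with (2.2)–(2.3). Put $\Delta_0:=\|\mathbf x_0-\mathbf x^*\|^2+\|\nabla F(\mathbf x^*)\|^2/(\mu L)$. Then
$$\mathcal E_K\le C\left[\frac{\sigma^2(1+\kappa^2\Theta)}{n\mu^2K}+\frac{M^2}{n\mu^2}\sum_{i=1}^n\Big(\frac{\kappa^2\sigma^2P_i(K)}{\mu^2K}\Big)^{1+\nu}+\frac{\Delta_0}n\,e^{-8T/m}\right].$$

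*Proof.* Let $e_k:=z_k-\zeta_k$ and
$$\mathbf d_k:=\nabla F(\mathbf x^*+\boldsymbol\ell_k)-\nabla F(\mathbf x^*)-H\boldsymbol\ell_k .$$
Apply (2.5) to $\mathbf x_k$ and $\mathbf x^*+\boldsymbol\ell_k$ to obtain an admissible $S_k$. Subtracting (3.1) from Lemma 2.1 gives $e_{k+1}=A_ke_k-\alpha_kR(\mathbf d_k,\mathbf 0)$. Lemma 3.1 holds for every admissible sequence, so on each sample path
$$\|e_K\|\le C\,\Pi_{K,0}^4\|z_0\|+\frac C\mu\sum_{t<K}\eta_t\Pi_{K,t+1}^4\|\mathbf d_t\|.$$
Here $\Pi_{K,0}\le e^{-T/m}$, and $\|z_0\|^2\le\Delta_0$ because $\alpha_0^2/\delta\le1/(\mu L)$. Assumption 1.2 and Lemma 3.4 give
$$\mathbb E\|\mathbf d_t\|^2\le M^2\sum_i\mathbb E\|\ell_{i,t}\|^{2+2\nu}\le CM^2\eta_t^{2+2\nu}\sum_i\Big(\frac{\kappa^2\sigma^2KP_i(K)}{\mu^2}\Big)^{1+\nu}.$$
By (2.6), $\sum_t\eta_t^{2+\nu}\Pi_{K,t+1}^4\le CK^{-1-\nu}$. Minkowski's inequality now bounds $\mathbb E\|e_K\|^2/n$ by the last two terms of the claim. Finally, $n\mathcal E_K\le2\mathbb E\|\boldsymbol\ell_K\|^2+2\mathbb E\|e_K\|^2$, and Lemma 3.4 supplies the first term. ∎

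### 4.1. Transient Time

In this subsection, $\mathcal O(\cdot)$ hides the dependence on $\mu,L,M,\sigma$. As in [1], we suppose that $\Delta_0=\mathcal O(n^3)$.

**Theorem 4.2.** Under Assumptions 1.1–1.3, run R-EDAS with (2.2), $r=\log(nT)$ and $m=T/r$. Then $\mathcal E_K=\mathcal O(1/(nK))$ for all $K\ge K_{\rm tr}$, where
$$K_{\rm tr}=\mathcal O\Big(\frac{\log(n/\delta)}{\sqrt\delta}+K_\nu\Big).$$
If $M=0$, the term $K_\nu$ can be omitted.

*Proof.* Let $m_0$ be the left side of (2.3). Condition (2.3) holds once $T\ge4m_0\log(nm_0)$. We bound the three terms of Theorem 4.1 in turn.

Since $2r/(T\sqrt\delta)=2/(m\sqrt\delta)\le1/24\le e^{-3}$, we have $\kappa^2\Theta\le\kappa^2n(nT)^{-3}\le1$. For $K\ge K_\nu$, monotonicity of $P_i$ gives $\sum_i(P_i(K)/K)^{1+\nu}\le2/K$. Lastly, $e^{-8T/m}=(nT)^{-8}$. ∎

By the *$d$-dimensional torus* we mean the lazy simple random walk on $(\mathbb Z/l\mathbb Z)^d$, with $n=l^d$ and $d$ fixed. Its spectral gap is $\delta\asymp n^{-2/d}$, and $d=1$ is the ring.

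**Corollary 4.3.** The quantity $K_\nu$ in Theorem 4.2 satisfies the following.

(i) On every network, $K_0\le\sum_{j\ge2}(1-\lambda_j)^{-1}$. For $\nu>0$,
$$K_\nu\le\min\big\{n^{1/\nu},\ (2n/\delta^{1+\nu})^{1/(1+2\nu)}\big\}.$$
In particular $K_1\le2\sqrt{n/\delta}$. With Lazy Metropolis weights and $\nu=1$, every connected graph has $K_{\rm tr}=\mathcal O(n\log n)$.

(ii) On the $d$-dimensional torus,
$$K_\nu\asymp\begin{cases}n^{2/(1+3\nu)},&d=1,\\ (n\log^{1+\nu}n)^{1/(1+2\nu)},&d=2,\\ n^{1/(1+2\nu)},&d\ge3.\end{cases}$$

*Proof.* (i) The bound on $K_0$ follows from $\sum_iP_i(K)=\sum_j(1+K(1-\lambda_j))^{-1}$. The bound $n^{1/\nu}$ follows from $P_i\le1$. The other bound follows from $P_i(K)\le1/n+1/(K\delta)$, which gives $\sum_iP_i(K)^{1+\nu}\le1+2n(K\delta)^{-1-\nu}$. The geometric mean of the two bounds on $K_1$, with weights $\frac14$ and $\frac34$, is at most $2\sqrt{n/\delta}$. Lazy Metropolis weights have $1/\delta=\mathcal O(n^2)$ [21].

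(ii) The eigenvalues of $I-W$ are $\frac1d\sum_{a=1}^d\sin^2(\pi j_a/l)$, and all $P_i$ are equal. Comparing the spectral sum with an integral gives

$$c_d\,G(K)\le P_i(K)\le1/n+C_d\,G(K),\tag{4.1}$$

where $G(K)$ equals $K^{-1/2}$, $K^{-1}\log(1+K)$ or $K^{-1}$ for $d=1$, $d=2$ or $d\ge3$. Substitute this into (1.2). ∎

*Remark.* On tori of dimension $1$, $2$ and $3$, the transient time is within a logarithm of the diameter once $\nu\ge1/3$, $\nu\ge1/2$ and $\nu=1$, respectively. No method that moves information one edge per iteration can improve on the order of the diameter, because $x^*$ depends on the costs of distant agents.

*Remark.* If $r$ is kept fixed and $m=T/\log(nT)$, the same proof adds $\mathcal O\big((\sum_{j\ge2}(1-\lambda_j)^{-r/2})^{1/r}\big)$ to the transient time. On a ring with $r=1$ this is $\mathcal O(n\log n)$, so linear decay to zero is already enough there.

## 5. Hard Examples

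In this section $p=1$, the errors $s_{i,k}$ are independent standard Gaussians, and the stepsizes may depend on both $K$ and $W$. Put
$$\gamma:=\prod_{k<K}(1-\alpha_k),\qquad\bar w_k:=\alpha_k\prod_{k<t<K}(1-\alpha_t).$$
Then $\sum_k\bar w_k=1-\gamma$, and $|\bar w_k|\le\alpha_k$ for stepsizes in $[0,2]$.

### 5.1. A Quadratic Problem for EDAS

**Theorem 5.1.** Let $f_i(x)=x^2/2$ and $\mathbf x_0=\mathbf 1$. Run EDAS with any $\alpha_0,\dots,\alpha_{K-1}\in[0,2]$. If $1\le N<n$ and $1-\lambda_{N+1}\le1/(2K)$, then
$$nK\mathcal E_K\ge c\,\min\big\{N^{1/3},\ (1-\lambda_{N+1})^{-1/2}\big\}.$$

*Proof.* Write $\mathcal R:=nK\mathcal E_K$ and $\varepsilon:=\sqrt{\mathcal R/N}$. The average iterate has mean $\gamma$ and variance $\frac1n\sum_k\bar w_k^2$, so
$$\mathcal R\ge nK\gamma^2+K\sum_k\bar w_k^2>0 .$$
The claim is immediate if $|\gamma|\ge1/2$ or $\varepsilon\ge1/20$. Assume that neither holds.

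In a mode $\lambda<1$, the final iterate has variance $\sum_{j=1}^Kw_j^2$. Here $w_j$ is $\alpha_{K-j}$ times the first entry of the row vector $v_j$ defined by
$$v_1=(1,0)R_\lambda,\qquad v_{j+1}=\big(v_j-(w_j,0)\big)R_\lambda .$$
One of the modes $2,\dots,N+1$ has $K\sum_jw_j^2\le\varepsilon^2$, and hence $\sum_j|w_j|\le\varepsilon$. Fix this mode. The first entry of $v_j$ is then within $\varepsilon$ of $\lambda^{j/2}\cos j\phi$, and $\lambda^{j/2}\ge\lambda^K\ge1/2$.

Let $B:=\{1\le j\le K:|\cos j\phi|\le10\varepsilon\}$. For $j\notin B$ we have $|w_j|\ge4\varepsilon\alpha_{K-j}$, so $\sum_{j\notin B}\alpha_{K-j}\le1/4$. Consequently $\sum_{j\in B}\bar w_{K-j}\ge1/4$, and Cauchy–Schwarz gives $\mathcal R\ge K/(16|B|)$.

If $j\in B$, then $j\phi$ lies within $\min\{5\pi\varepsilon,\pi/6\}$ of a positive odd multiple of $\pi/2$. At most $K\phi$ such multiples lie in $[0,K\phi+\pi/6]$, and each accounts for at most $10\pi\varepsilon/\phi+1$ indices. Thus $|B|\le K(10\pi\varepsilon+\phi)$, and $\mathcal R\ge c/\max\{\varepsilon,\phi\}$.

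If $\varepsilon\ge\phi$, this gives $\mathcal R^3\ge cN$. Otherwise use $\phi\le\frac\pi2\sqrt{1-\lambda_{N+1}}$. ∎

On a torus, $1-\lambda_{N+1}\le N^2\delta$ for $N<l$. Given $C_0$, choose $N$ with $cN^{1/3}>C_0$. For large $n$, the inequality $\mathcal E_K\le C_0/(nK)$ then forces $K>1/(2N^2\delta)$. So EDAS needs $\Omega(1/\delta)$ iterations on a problem for which R-EDAS needs $\mathcal O(\delta^{-1/2}\log n)$.

### 5.2. Sharpness of the Transient Time

Call $W$ *lazy* if all $w_{ii}\ge1/2$, and *walk-regular* if every power of $W$ has constant diagonal. Vertex-transitive graphs with Lazy Metropolis weights have both properties. For such $W$, all $P_i$ coincide, and we write $P$ for the common value.

**Theorem 5.2.** Run EDAS or R-EDAS with any stepsizes $1\ge\alpha_0\ge\dots\ge\alpha_{K-1}>0$.

(a) Let $f_i(x)=\frac12(x-\sqrt n\,(q_2)_i)^2$ and $\mathbf x_0=\mathbf 1$. If $K\le\frac12\delta^{-1/2}$, then $\mathcal E_K\ge1/8$.

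(b) Let $W$ be lazy and walk-regular, and let $\nu\in[0,1]$. Let $\mathbf x_0=-\mathbf 1$ and
$$f_i'(x)=x+\tfrac12\psi(x),\qquad\psi(x):=\int_0^{|x|}\min\{t,1\}^\nu\,dt .$$
Then $\mathcal E_K\ge c\,(P(K)/K)^{1+\nu}$.

Both problems have $x^*=0$ and $\Delta_0=\mathcal O(n)$. Both satisfy Assumption 1.2 with $\mu=1/2$, $L=3/2$ and $H_i=M=1$. Part (b) matches the second term of Theorem 4.1. Its proof uses the following estimate on $\chi_k:=\frac1n\sum_i\mathbb E|x_{i,k}|$.

**Lemma 5.3.** In the setting of (b), let $1\le h\le k<K$ and $a:=\alpha_{k-1}$. If $\alpha_{k-h}\le1.01a$ and $(h-1)a\le0.01$, then $\chi_k\ge0.1\,a\sqrt{hP(K)}$.

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 5.2.* (a) We have $\mathbb E\bar x_K=\gamma$. The pair $(a_k,b_k):=n^{-1/2}\,\mathbb E(q_2^\top\mathbf x_k,q_2^\top\mathbf y_k)$ starts at zero and obeys
$$(a_{k+1},b_{k+1})=R_{\lambda_2}\big((1-\alpha_k)a_k+\alpha_k,\ \rho_kb_k\big).$$
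With $I$ in place of $R_{\lambda_2}$, the solution stays in $[0,1]\times\{0\}$ and ends at $(1-\gamma,0)$. Each step is nonexpansive and $\|R_{\lambda_2}-I\|=\sqrt\delta$, so $a_K\ge1-\gamma-K\sqrt\delta$. Hence $\gamma+a_K\ge1/2$, and $\mathcal E_K\ge\gamma^2+a_K^2\ge1/8$.

(b) The function $\psi$ is even and convex, and $\psi(x)\ge x^{1+\nu}/2$ on $[0,1]$. Averaging (2.4) over the agents and using Jensen's inequality gives

$$-\mathbb E\bar x_K\ge\gamma+\frac12\sum_k\bar w_k\,\psi(\chi_k).\tag{5.1}$$

All terms on the right are nonnegative, so we may assume $\gamma\le1/2$.

For $l\ge0$, put
$$a_l:=\frac{1.01^l}{8K},\qquad h_l:=\Big\lfloor\frac{10^{-4}}{a_l^2K}\Big\rfloor,\qquad I_l:=\{k:a_l\le\alpha_k<a_{l+1}\}.$$
Each $I_l$ is an interval. Discard the indices with $\alpha_k<a_0$, and the first $h_l$ indices of each $I_l$. Their total $\bar w$-weight is at most
$$\tfrac18+\sum_lh_la_{l+1}\le\tfrac18+10^{-4}\cdot8.08\cdot101<\tfrac14 .$$
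The remaining indices therefore carry weight at least $1/4$.

For a remaining $k\in I_l$ with $k\ge1$, Lemma 5.3 applies with $h=\max\{h_l,1\}$. Indeed, its conditions are trivial if $h=1$. Otherwise $k-h,\dots,k$ all lie in $I_l$, and $h_la_{l+1}\le0.01$. Since $\alpha_{k-1}^2h\ge10^{-4}/(2K)$, we obtain $\chi_k\ge c\sqrt{P(K)/K}$ with $c\le1$. This also holds for $k=0$, where $\chi_0=1$. Substitute into (5.1) and use $\mathcal E_K\ge(\mathbb E\bar x_K)^2$. ∎

**Corollary 5.4.** Fix $C_0$ and $\nu$, and let $W$ be lazy and walk-regular, with $n$ large in terms of $C_0$. Suppose that a schedule as in Theorem 5.2 achieves $\mathcal E_K\le C_0/(nK)$ on both problems.

(i) If $\nu>0$, then $K=\Omega(\delta^{-1/2}+K_\nu)$. On tori this also holds for $\nu=0$.

(ii) If $\nu=0$ and $W=(1-\delta)I+\delta\mathbf 1\mathbf 1^\top/n$ with $\delta\le1/2$, then $K=\Omega(n/\delta)$.

*Proof.* For $n>8C_0$, part (a) gives $K>\frac12\delta^{-1/2}$. Part (b) gives $nP(K)^{1+\nu}\le C_1K^\nu$, where $C_1\ge1$ depends only on $C_0$. If $\nu>0$, monotonicity of $P$ yields $K_\nu\le C_1^{1/\nu}K$. If $\nu=0$, use (4.1) on tori, and $P(K)\ge1/(1+K\delta)$ in case (ii). ∎

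Part (i) shows that Theorem 4.2 is sharp up to its logarithm on each such network. Part (ii) shows that the bound $\mathcal O(n/\delta)$ of [1] cannot be improved as a function of $n$ and $\delta$ when the gradients are only Lipschitz.

## 6. Conclusions

When its dual variable is rescaled with the stepsize, exact diffusion turns a cooldown into accelerated consensus at no extra cost. We determined the best transient time over nonincreasing schedules, up to one logarithm, on lazy walk-regular networks with Hölder Hessians. We also showed that no schedule accelerates EDAS on rings and tori. It remains open whether the logarithm is necessary, and whether nonmonotone schedules can remove the term $K_\nu$.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Let $\epsilon_k:=\mu\alpha_k$ and
$$\Psi_\epsilon(\mathbf x,\mathbf y):=\|\mathbf x\|^2+\|\mathbf y\|^2+\epsilon\langle\mathbf x,\Gamma\mathbf y\rangle .$$
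By (2.3), $\epsilon_k\le1/9$ and $\epsilon_k\|\Gamma\|\le1/2$. Hence $\frac34\|z\|^2\le\Psi_{\epsilon_k}(z)\le\frac54\|z\|^2$. We follow $\Psi$ through the three operations in $A_k$, writing $\epsilon=\epsilon_k$, $\alpha=\alpha_k$ and $S=S_k$.

*Rescaling.* Since $\epsilon_k=\rho_k\epsilon_{k-1}$,
$$\Psi_{\epsilon_k}(\mathbf x,\rho_k\mathbf y)-\Psi_{\epsilon_{k-1}}(\mathbf x,\mathbf y)=-(1-\rho_k^2)\big(\|\mathbf y\|^2+\epsilon_{k-1}\langle\mathbf x,\Gamma\mathbf y\rangle\big)\le\frac{1-\rho_k^2}{16}\|\mathbf x\|^2 .$$
So this operation multiplies $\Psi$ by at most $1+(1-\rho_k)/6$.

*Gradient step.* We use $\|S\mathbf x\|^2\le L\langle\mathbf x,S\mathbf x\rangle$ and $\alpha|\langle S\mathbf x,\Gamma\mathbf y\rangle|\le\frac14\|\mathbf y\|^2+\alpha^2\|S\mathbf x\|^2/\delta$. Replacing $\mathbf x$ by $\hat{\mathbf x}:=\mathbf x-\alpha S\mathbf x$ changes $\Psi_\epsilon$ by at most
$$\Big(-2+\alpha L+\frac{\alpha^2\mu L}\delta\Big)\alpha\langle\mathbf x,S\mathbf x\rangle+\frac\epsilon4\|\mathbf y\|^2\le-\frac{3\epsilon}2\|\mathbf x\|^2+\frac\epsilon4\|\mathbf y\|^2 .$$

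*Mixing.* Let $(a,b)$ be one coordinate of $(\hat{\mathbf x},\mathbf y)$ in a mode $\lambda<1$. Applying $R_\lambda$ changes its contribution to $\Psi_\epsilon$ by exactly
$$-(1-\lambda)(a^2+b^2)+\epsilon\Big[\lambda^2(a^2-b^2)-(1+2\lambda)\sqrt{\lambda(1-\lambda)}\,ab\Big].$$
The bracket is at most $a^2-\frac34b^2+(1-\lambda)(9a^2+2b^2)$. As $\epsilon\le1/9$, the change is at most $\epsilon(a^2-\frac34b^2)$. This also holds for $\lambda=1$, where $b=0$ on $\mathcal Z$.

Since $\|\hat{\mathbf x}\|\le\|\mathbf x\|$, the last two operations together lower $\Psi_\epsilon$ by at least $\frac\epsilon2(\|\mathbf x\|^2+\|\mathbf y\|^2)\ge\frac25\epsilon\Psi_\epsilon$.

For $k<2T$ we have $\epsilon_k=24\eta_k$ and $1-\rho_k\le\eta_k$. Then $A_k$ multiplies $\Psi$ by at most
$$(1-9.6\eta_k)(1+\eta_k/6)\le1-8\eta_k\le(1-\eta_k)^8 .$$
For $k\ge2T$, it suffices that $\|A_k\|\le1$ and $\Pi_{K,2T}\ge e^{-1}$. ∎

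### A.2. Proof of Lemma 5.3

Put $\Sigma:=\frac1n\sum_{j=0}^h\operatorname{tr}W^j$. For $\lambda\in[0,1]$ we have $\lambda^h\le1/(1+h(1-\lambda))$, and so
$$\sum_{j=0}^h\lambda^j\ge\frac h{1+h(1-\lambda)}\ge\frac h{1+K(1-\lambda)}.$$
Thus $\Sigma\ge hP(K)$, and it suffices to prove $\chi_k\ge0.1\,a\sqrt\Sigma$.

*Comparison with a Gaussian process.* Continue (2.4) from time $k-h$ without noise, and let $\xi_t$ be the true state minus this continuation. By (2.5),
$$\xi_{t+1}=R\big(B_t\xi_t-(\alpha_t\mathbf s_t,\mathbf 0)\big),\qquad B_t:=\operatorname{diag}(I-\alpha_tS_t,\ \rho_tI),$$
where $\|B_t\|\le1$ and $\|I-B_t\|\le\frac32\alpha_t+1-\rho_t$. Let $\xi_t^0$ solve the same recursion with $B_t=I$ and $\xi^0_{k-h}=0$. This process is centered Gaussian, independent of $\mathcal F_{k-h}$, and satisfies $\mathbb E\|\xi_t^0\|^2\le(1.01a)^2n\Sigma$ for $t\le k$. Subtracting the two recursions gives
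$$\|\xi_k-\xi_k^0\|\le\sum_{t=k-h+1}^{k-1}\big(\tfrac32\alpha_t+1-\rho_t\big)\|\xi_t^0\|.$$
Over this range, $\sum\alpha_t\le0.0101$ and $\sum(1-\rho_t)\le\log1.01$. Hence

$$\big(\mathbb E\|\xi_k-\xi_k^0\|^2\big)^{1/2}\le0.03\,a\sqrt{n\Sigma}.\tag{A.1}$$

*Size of the Gaussian process.* The covariance of the primal part of $\xi_k^0$ is a polynomial in $W$, so its diagonal is constant. Each entry therefore has variance at least $a^2\Sigma'$, where
$$\Sigma':=\frac1n\sum_{l=1}^n\sum_{j=1}^h\lambda_l^j\cos^2(j\phi_l).$$
The term $j=1$ and laziness give $\Sigma'\ge\frac1n\operatorname{tr}W^2\ge\frac14$.

The sequence $\theta_j:=\lambda^{|j|}(1-|j|/h)_+$ is positive definite, being the product of the Fourier coefficients of the Poisson and Fejér kernels. Hence $\sum_{j\ge0}\theta_j\cos2j\phi\ge0$, and
$$\sum_{j=0}^h\lambda^j\cos^2j\phi\ge\frac12\sum_{j=0}^h\theta_j\ge\frac14\sum_{j=0}^h\lambda^j,$$
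where the last step is Chebyshev's sum inequality. It follows that $5\Sigma'\ge1+\Sigma'\ge\Sigma/4$.

If $Z$ is a centered Gaussian variable independent of $X$, then $\mathbb E|X+Z|\ge\mathbb E|Z|$. Apply this to each entry, with $X$ taken from the noiseless continuation. Together with (A.1), this gives
$$\chi_k\ge\sqrt{2/\pi}\;a\sqrt{\Sigma/20}-0.03\,a\sqrt\Sigma\ge0.1\,a\sqrt\Sigma.\qquad∎$$
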